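# Convergence and Divergence of Hybrid Geodesically Convex Optimization on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid geodesically convex optimization, the objective is convex in one Riemannian metric, while gradient descent is run in another. We ask which geometries force the iterates to converge when a minimizer exists and the two metrics are comparable. For Hadamard surfaces of bounded curvature, we determine the critical distortion between the metrics exactly. On a rotationally symmetric surface, convergence is guaranteed if and only if Brownian motion is recurrent. In dimension $N$, under quadratic curvature decay, the critical volume growth is $R^N\log R$. On every non-flat symmetric Hadamard manifold, including the positive definite matrices, the iterates can escape to infinity even when the two metrics are isometric and arbitrarily close.

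## 1 Introduction

To compute the Augustin information, Wang, Tsai, Cheng, and Li [1] studied functions that are geodesically convex in a metric $\mathfrak g$ and geodesically $L$-smooth in a metric $\mathfrak h$. For Riemannian gradient descent (RGD),
$$x_{t+1}=\exp^{\mathfrak h}_{x_t}\!\Big(-\tfrac1L\operatorname{grad}_{\mathfrak h}f(x_t)\Big),\tag{1}$$
they obtained the bound
$$f(x_{T+1})-f(x_\infty)\le \frac{2L}{T}\sup_t\|\log^{\mathfrak g}_{x_t}x_\infty\|_{\mathfrak h}^2,\qquad x_\infty=\lim_t x_t .$$
The bound requires the limit to exist. Their Corollary 4.4 infers this from the steps tending to zero, which is not sufficient.

Suppose that $f$ has a minimizer and that $\mathfrak h$ has condition number at most $\kappa$ relative to $\mathfrak g$. *For which geometries $\mathfrak g$ must the limit exist?* We show that the answer is governed by the geometry at infinity.

1. **Surfaces (Theorem 4.4).** Let $m_*$ be the supremum of the slopes at which a curve can cross the rays from a point while winding only a finite angle around it. The iterates always converge if $m_*<2\sqrt\kappa/(\kappa-1)$. They can diverge if the reverse strict inequality holds.
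2. **All dimensions (Theorem 4.6).** Under quadratic curvature decay, volume growth $o(R^N\log R)$ guarantees convergence for every $\kappa$. Growth $O(R^N\log R)$ guarantees it for no $\kappa>1$.
3. **Symmetric spaces (Theorem 5.1).** For any $\kappa>1$, convergence is guaranteed if and only if the space is flat.

A continuous-time example shows how escape can occur. On the hyperbolic upper half-plane, $f=|x|^p/y$ is convex for $p>1$. Indeed, it is a positive mixture of the functions $(\pm x-s)_+/y$, which are hyperbolic sines of distances to half-planes. Its minimizers form the $y$-axis. Take
$$\mathfrak h^{-1}=y^2\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix},\qquad 0<\varepsilon<1.$$
For large $p$, the equation $q^2-\varepsilon(p+1)q+p=0$ has a positive root. The $\mathfrak h$-gradient flow then runs down the line $x=qy$ to the ideal boundary. Our examples achieve such an escape for the discrete iteration (1), with globally $L$-smooth objectives.

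**Notations.** Norms, angles, distances, volumes, $\log$, and $\nabla$ refer to $\mathfrak g$ unless marked otherwise. The closed ball is denoted by $B(p,R)$. We write $r=d(o,\cdot)$ for the distance to a base point $o$. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

## 2 Related Work

### 2.1 Convergence of Iterates

For $\mathfrak h=\mathfrak g$, the iterates of RGD on convex functions converge under a lower curvature bound [2]. For other metrics, convergence results use a Hessian structure [3], summable variation of the metric [4], or analyticity of the objective [5].

Bolte and Pauwels [6] constructed non-convergent trajectories for several Euclidean methods from nested convex sets. Hirai and Sakabe [7] studied escape to infinity on Hadamard manifolds for objectives without minimizers. Negative curvature is known to obstruct acceleration [8], and non-Hessian metrics can cause linear regret [9]. We know of no earlier result that relates convergence in a second metric to recurrence or volume growth.

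### 2.2 Self-Contracted Curves

Manselli and Pucci [10] bounded the length of steepest descent curves using the mean width of convex hulls. Finite length is also known for discrete algorithms [11], arbitrary norms [12], and bounded self-contracted curves in Riemannian manifolds [13]. The closest work is that of Daniilidis, Deville, and Durand-Cartagena [14], who relax the orthogonality condition for bounded Euclidean curves. In our problem, boundedness itself is in question.

Appendix B combines the mean-width idea with a reduction of dimension for thin convex sets. The latter device also appears in convex body chasing [15].

## 3 Preliminaries

### 3.1 Hadamard Manifolds

Throughout, $(\mathcal M,\mathfrak g)$ is a complete, simply connected manifold of dimension $N\ge2$. Its sectional curvatures lie in $[-b^2,0]$ for some $b>0$. We use the following standard facts [16, 17].

- The distance between two constant-speed geodesics is a convex function of time.
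- For a closed convex set $C$, the function $d(\cdot,C)$ is convex. Its square is $\mathcal C^1$ with gradient $-2\log_xP_C(x)$, where $P_C$ is the nearest-point projection.
- Orthogonally to the radial direction, the Hessian of $d=d(p,\cdot)$ has eigenvalues in $[1/d,\ b\coth(bd)]$. The curvature bound is needed only along the segment from $p$.
- Balls have at least their Euclidean volume.

### 3.2 The Hybrid Setting

**Definition 3.1.** Let $\kappa>1$. A smooth metric $\mathfrak h$ is *$\kappa$-close* to $\mathfrak g$ if
$$\kappa^{-1/2}\mathfrak g\le\mathfrak h\le\kappa^{1/2}\mathfrak g\quad\text{and}\quad\sup\|\nabla\mathfrak h\|<\infty.$$

**Assumption 3.2.** The metric $\mathfrak h$ is $\kappa$-close to $\mathfrak g$. The function $f\in\mathcal C^1(\mathcal M)$ has a minimizer and is convex along $\mathfrak g$-geodesics. It is also $L$-smooth in $\mathfrak h$, meaning that $f(\gamma(s))-Ls^2/2$ is concave for every unit-speed $\mathfrak h$-geodesic $\gamma$.

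This notion of smoothness agrees with that of [1] when the exponential maps of $\mathfrak h$ are invertible.

**Definition 3.3.** The manifold is *$\kappa$-stable* if the iterates (1) converge for every $x_1$ and every $(\mathfrak h,f,L)$ satisfying Assumption 3.2.

If the gradient vanishes at an iterate, RGD stops at a minimizer. We exclude this case from now on. Let $\Gamma$ be the path formed by the $\mathfrak h$-geodesic steps, and put
$$C_t=\{f\le f(x_t)\},\qquad \ell_t=d(x_t,x_{t+1}),\qquad \nu_t=-\frac{\nabla f(x_t)}{\|\nabla f(x_t)\|}.$$

**Lemma 3.4.** *Under Assumption 3.2, the following hold.*

*(a) The function $f$ strictly decreases along $\Gamma$. The lengths of the steps tend to zero, and every accumulation point of $\{x_t\}$ is a minimizer.*

*(b) For all $y\in C_{t+1}$, we have $\langle\nu_t,\log_{x_t}y\rangle\ge \ell_t/(2\sqrt\kappa)$.*

*(c) The steps have uniformly bounded $\mathfrak g$-geodesic curvature. The initial velocity of step $t$ makes an angle at most $\alpha$ with $\nu_t$, where*
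$$\cot\alpha=m(\kappa):=\frac{2\sqrt\kappa}{\kappa-1}.$$

*Proof.* Let $G_t=\|\operatorname{grad}_{\mathfrak h}f(x_t)\|_{\mathfrak h}$. At time $\tau\in[0,1/L]$ of step $t$, the derivative of $f$ is at most $-(1-L\tau)G_t^2$. Hence $f(x_t)-f(x_{t+1})\ge G_t^2/(2L)$, so $G_t\to0$. This gives (a).

For $y\in C_{t+1}$, convexity gives $\|\nabla f(x_t)\|\langle\nu_t,\log_{x_t}y\rangle\ge G_t^2/(2L)$. Since $\|\nabla f(x_t)\|\le\kappa^{1/4}G_t$ and $\ell_t\le\kappa^{1/4}G_t/L$, we obtain (b).

The two Levi-Civita connections differ by a bounded tensor, which bounds the geodesic curvature. The angle bound is Kantorovich's inequality, $\cos\alpha=2\sqrt\kappa/(\kappa+1)$. ∎

### 3.3 Loxodromes

On a Hadamard surface, polar coordinates about $o$ give $\mathfrak g=dr^2+J(r,\theta)^2d\theta^2$ with $J\ge r$. The orthonormal frame $(e_r,e_\theta)$ has bounded covariant derivative on $\{r\ge1\}$. Along curves, we lift $\theta$ to $\mathbb R$.

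**Definition 3.5.** A *loxodrome of slope $m$* is a solution of $d\theta/dr=m/J(r,\theta)$ on an interval $[r_0,\infty)$. It has *finite winding* if $\theta$ is bounded. The *critical slope* $m_*\in[0,\infty]$ is the supremum of $|m|$ over loxodromes of finite winding.

**Lemma 3.6.** *(a) Let $m>0$. If a bounded nondecreasing function $\Theta$ on $[r_0,\infty)$ satisfies $\Theta'\ge m/J(r,\Theta)$ almost everywhere, then $m_*\ge m$.*

*(b) The critical slope does not depend on $o$.*

The proof is in Appendix A.

## 4 Hybrid Analysis of the Iterates

### 4.1 Convergence or Escape

At any scale where the manifold is nearly flat, a stretch of iterates contains a point far from all later sublevel sets. Appendix B proves the following precise statement.

**Lemma 4.1.** *There are $\delta,\eta>0$, depending only on $N$ and $\kappa$, with the following property under Assumption 3.2. Suppose that the sectional curvatures on $B(x_s,R)$ are at least $-\delta/R^2$, and that*
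$$R/4\le\ell_s+\dots+\ell_{u-1}\le R/2 .$$
*Then $d(x_t,C_u)\ge\eta R$ for some $s\le t<u$.*

**Corollary 4.2.** *Under Assumption 3.2, either the iterates converge to a minimizer or $r(x_t)\to\infty$.*

*Proof.* Suppose that the sequence has an accumulation point $\bar x$ but does not converge. Then $\sum\ell_t=\infty$, while $\ell_t\to0$. Set $R=\sqrt\delta/b$, and choose infinitely many disjoint stretches as in Lemma 4.1, each starting in $B(\bar x,1)$. The lemma gives infinitely many points in a bounded set at mutual distance at least $\eta R$. This is impossible. ∎

### 4.2 Escape along a Loxodrome

If the level curves of $f$ are close to the rays from $o$, its gradient curves are close to circles. A small change of metric turns these circles into outward spirals. A loxodrome of finite winding can then separate the iterates from the minimizers forever.

**Proposition 4.3.** *Let $\mathfrak h$ be $\kappa$-close to $\mathfrak g$. Let $\Sigma\ni o$ be a complete surface in $\mathcal M$ that is totally geodesic, with the same normal spaces, in both metrics. The case $\Sigma=\mathcal M$ is allowed. Suppose that, for some $0<m<m_1$:*

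- *$\Sigma$ contains a loxodrome of slope $m_1$ and finite winding;*
- *within distance $1$ of a tail of this loxodrome, the $\mathfrak h$-gradient of $\theta$ on $\Sigma$ is a positive multiple of $e_r+me_\theta$.*

*Then there are a function $f$ and a point $x_1$ such that, for all sufficiently large $L$, Assumption 3.2 holds and $r(x_t)\to\infty$.*

The construction is in Appendix C.

### 4.3 Surfaces

**Theorem 4.4.** *Let $N=2$.*

*(i) If $m_*<m(\kappa)$, then $\mathcal M$ is $\kappa$-stable.*

*(ii) If $m_*>m(\kappa)$, then $\mathcal M$ is not $\kappa$-stable.*

*Proof.* (i) Suppose that the iterates do not converge. By Corollary 4.2 and Lemma 3.4(a), $\Gamma$ tends to infinity. By Lemma 3.6(b), we may take $o$ to be a minimizer. Write $\Gamma(s)=(r(s),\theta(s))$ and fix $m\in(m_*,m(\kappa))$.

By Lemma 3.4(b), the angle between $\nu_t$ and $e_r$ is at least $\pi/2$. The steps have bounded geodesic curvature and vanishing length. Thus the velocity of $\Gamma$ makes an angle at least $\pi/2-\alpha-o(1)$ with $e_r$. After discarding an initial part of $\Gamma$, we have
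$$J|\theta'|\ge m\,r'.\tag{2}$$

Next, we claim that
$$s<s',\quad\theta(s)\equiv\theta(s')\pmod{2\pi}\quad\Longrightarrow\quad r(s')<r(s).\tag{3}$$
Otherwise, $\Gamma(s)$ lies on the segment from $o$ to $\Gamma(s')$. Convexity then gives $f(\Gamma(s))\le f(\Gamma(s'))$, contradicting strict descent.

For $\rho>r(0)$, let $s(\rho)$ be the first time at which $r=\rho$, and set $\Theta(\rho)=\theta(s(\rho))$. By (3), this angle has not occurred earlier, even modulo $2\pi$. Therefore $\theta([0,s(\rho)])$ is an interval of length at most $2\pi$, with $\Theta(\rho)$ as an endpoint.

Since $r(s)\to\infty$, (3) also gives $\theta(s)\ne\theta(0)$ for large $s$. Reversing the orientation if necessary, assume that $\theta(s)>\theta(0)$ for large $s$. Then $\Theta(\rho)$ is the right endpoint for large $\rho$. Hence $\Theta$ is bounded and eventually increasing.

By Sard's theorem, almost every $\rho$ is a regular value of $r(\cdot)$ that is not attained at a corner of $\Gamma$. Near such a value, $s(\cdot)$ is a smooth local inverse of $r(\cdot)$. Thus (2) gives $\Theta'\ge m/J$ for almost every large $\rho$. Lemma 3.6(a) yields $m_*\ge m$, a contradiction.

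(ii) Orient the surface so that some loxodrome of slope $m_1>m(\kappa)$ has finite winding. By the equality case of Kantorovich's inequality, there is a symmetric $2\times2$ matrix $H$, with eigenvalues $\kappa^{\pm1/2}$, such that
$$H^{-1}e_\theta\ \text{ is a positive multiple of }\ e_r+m(\kappa)e_\theta.\tag{4}$$
Let $\mathfrak h$ have the matrix $I+\chi(r)(H-I)$ in the polar frame. This metric is $\kappa$-close to $\mathfrak g$, and Proposition 4.3 applies. ∎

**Corollary 4.5.** *Let $N=2$ and $\kappa>1$.*

*(a) If $\mathcal M$ is rotationally symmetric, then it is $\kappa$-stable if and only if its Brownian motion is recurrent.*

*(b) In general, $\mathcal M$ is $\kappa$-stable if its curvature satisfies $K\ge-1/(r^2\log r)$ for large $r$. It is not $\kappa$-stable if $K\le-a/(r^2\log r)$ for large $r$ and some $a>1$.*

*Proof.* If $J=J(r)$, then $m_*=0$ when $\int^\infty dr/J=\infty$, and $m_*=\infty$ otherwise. Divergence of this integral is the classical criterion for recurrence [18, 19].

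For (b), apply Sturm comparison to $J_{rr}=-KJ$. In the first case, $J\le Cr\log r$, so $m_*=0$. In the second, $J\ge c\,r(\log r)^{a'}$ for $1<a'<a$, so $m_*=\infty$. ∎

The threshold in (b) is the one Milnor found for conformal type [18]. Appendix D exhibits surfaces with $0<m_*<\infty$, on which stability depends on $\kappa$.

### 4.4 Higher Dimensions

We say that $\mathcal M$ has *quadratic curvature decay* if, for some $A$, its sectional curvatures are at least $-A/r^2$ outside a compact set.

**Theorem 4.6.** *(i) Suppose that $\mathcal M$ has quadratic curvature decay and*
$$\liminf_{R\to\infty}\frac{\operatorname{vol}B(o,R)}{R^N\log R}=0.$$
*Then $\mathcal M$ is $\kappa$-stable for every $\kappa$.*

*(ii) For every $N\ge2$ and $\kappa>1$, there is a Hadamard manifold with quadratic curvature decay and $\operatorname{vol}B(o,R)=O(R^N\log R)$ that is not $\kappa$-stable.*

*Proof.* We prove (i) here and (ii) in Appendix D. The hypotheses do not depend on the base point, so let $o$ be a minimizer. By Corollary 4.2, it suffices to exclude $r(x_t)\to\infty$.

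Suppose that this occurs, and let $s_j$ be the first index with $r(x_{s_j})\ge4^j$. Fix $\gamma\in(0,1/4]$ small enough that, for large $j$, the curvature hypothesis of Lemma 4.1 holds on $B(x_{s_j},\gamma4^j)$. Choose $u_j$ to satisfy the length hypothesis. Then $u_j<s_{j+1}$ for large $j$.

The lemma gives iterates $p_j$ such that, with $\varepsilon=\eta\gamma/2$,
$$r_j:=r(p_j)\in[4^j/2,\ 2\cdot4^j],\qquad d(p_j,C_{u_j})\ge\varepsilon r_j .$$

Let $c_j$ be the unit-speed ray from $o$ through $p_j$. For $i>j$, the convex set $C_{u_j}$ contains $o$ and $p_i$, and hence contains $c_i(r_j)$. Thus $d(c_i(r_j),c_j(r_j))\ge\varepsilon r_j$. By convexity of the distance,
$$d(c_i(R),c_j(R))\ge\varepsilon R\qquad\text{for all }R\ge r_j .$$

Every sufficiently large sphere of radius $R$ therefore contains $\Omega(\log R)$ points at mutual distance at least $\varepsilon R$. Disjoint balls around these points give $\operatorname{vol}B(o,2R)=\Omega(R^N\log R)$, a contradiction. ∎

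## 5 Application: Poincaré Metrics and Symmetric Spaces

The Poincaré metric of [1] on the positive orthant is flat. It is the restriction to diagonal matrices of the metric $\operatorname{tr}(P^{-1}UP^{-1}V)$ on positive definite matrices $P$. For matrices of size at least $2$, the latter is a non-flat symmetric Hadamard manifold. The next theorem shows that the two behave differently as the metric of convexity.

**Theorem 5.1.** *Let $(\mathcal M,\mathfrak g)$ be a symmetric Hadamard manifold, and let $\kappa>1$. Then $\mathcal M$ is $\kappa$-stable if and only if it is flat. In the non-flat case, divergence occurs with $\mathfrak h=\Phi^*\mathfrak g$ for a diffeomorphism $\Phi$ of $\mathcal M$.*

*Proof.* The flat case follows from Theorem 4.6(i). Otherwise, let orthonormal vectors $u,v\in T_o\mathcal M$ attain the minimum sectional curvature $-b^2<0$, and let $\mathrm R$ denote the curvature tensor. Minimality gives
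$$\mathrm R(u,v)v=-b^2u,\qquad \mathrm R(v,u)u=-b^2v.$$
Thus $\operatorname{span}\{u,v\}$ is a Lie triple system. Its exponential image $\Sigma$ is a totally geodesic hyperbolic plane [20], with $J(r)=\sinh(br)/b$. All loxodromes of $\Sigma$ have finite winding.

The operator $\mathrm R(u,v)$ belongs to the isotropy algebra [20]. A multiple of it generates isometries $k_\tau$ that fix $o$ and rotate $\Sigma$ by the angle $\tau$. Let $X$ be their Killing field.

Along each ray $c$ from $o$, the field $X$ is a Jacobi field vanishing at $o$. Rauch comparison gives $\|X\|\le CJ(r)$. Integrating the Killing identity $\nabla_{c'}\nabla X=\mathrm R(c',X)$ gives $\|\nabla X\|\le C'J(r)$ for $r\ge1$.

Define
$$\Phi(x)=k_{-\tau(r(x))}(x),\qquad \tau(r)=\varepsilon\int_0^r\frac{\chi}{J}.$$
This is a diffeomorphism, and $\mathfrak h=\Phi^*\mathfrak g$ satisfies
$$\|w\|_{\mathfrak h}=\Big\|w-\varepsilon\chi(r)\,dr(w)\frac{X}{J(r)}\Big\|.$$
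On $\{r\ge1\}$, the tensors $X/J$, $\nabla(X/J)$, and $\nabla dr$ are bounded. Hence $\mathfrak h$ is $\kappa$-close to $\mathfrak g$ for small $\varepsilon>0$.

Since $\Phi(\Sigma)=\Sigma$, the surface is totally geodesic for $\mathfrak h$. Its normal spaces are unchanged, because $X$ and $\nabla r$ are tangent to it. On $\Sigma\cap\{r\ge2\}$,
$$\mathfrak h=dr^2+(J\,d\theta-\varepsilon\,dr)^2,\qquad \operatorname{grad}_{\mathfrak h}\theta=\frac{\varepsilon e_r+(1+\varepsilon^2)e_\theta}{J}.$$
Apply Proposition 4.3 with $m=(1+\varepsilon^2)/\varepsilon$ and $m_1=m+1$. ∎

**Remark 5.2.** Both metrics in this example are Hadamard metrics, so all exponential and logarithmic maps are globally defined, as in [1]. Corollary 4.4 of [1] therefore fails even when a minimizer exists and the metrics are arbitrarily close. This concerns the general framework. It does not contradict the application in [1] to the Augustin objective.

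## 6 Conclusion

We have shown that the convergence of hybrid RGD depends on how quickly geodesics spread at infinity. The threshold is the critical slope on surfaces. In every dimension, under quadratic curvature decay, it is volume growth $R^N\log R$.

We have not settled the equality case $m_*=m(\kappa)$ of Theorem 4.4. We also do not know whether Theorem 4.6(i) holds without curvature decay.

# Appendices

## A Proof of Lemma 3.6

(a) Let $\vartheta$ be the loxodrome of slope $m$ with $\vartheta(r_0)=\Theta(r_0)$, and set $D=\vartheta-\Theta$. The increment of a nondecreasing function is at least the integral of its derivative. Hence, on each compact interval, there is a constant $\Lambda$ with
$$D(r')-D(r)\le\Lambda\int_r^{r'}|D|\qquad(r<r').$$
Suppose that $D(r_2)>0$, and let $r_1=\sup\{r<r_2:D(r)\le0\}$. Then $r_1<r_2$, and $0<D(r)\le\Lambda\int_{r_1}^rD$ on $(r_1,r_2]$. This contradicts Grönwall's inequality. Thus $\vartheta\le\Theta$, and $\vartheta$ has finite winding.

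(b) Consider a loxodrome about another point $z$, with finite winding and slope $m>0$. By triangle comparison, the angle between the radial fields from $o$ and from $z$ tends to zero at infinity. The slope of the curve about $o$ therefore tends to $m$.

Measure both polar angles from the geodesic through $o$ and $z$. Both lie in $(0,\pi)$ on one side of this geodesic and in $(\pi,2\pi)$ on the other. Their lifts along the tail of the curve thus differ by a bounded amount. By (a), the critical slope about $o$ is at least $m$. Negative slopes are symmetric, and we may exchange $o$ and $z$. ∎

## B Proof of Lemma 4.1

### B.1 Lower Envelopes of Affine Functions

**Lemma B.1.** *For every $k\ge0$ and $c\in(0,1]$, there is $\eta_k(c)\in(0,1]$ with the following property. Let $\Omega$ be a compact convex set of dimension at most $k$. Let $a_0,\dots,a_T$ be affine, with $T\ge1$, and let $\psi\le a_T$ be finite, concave, and upper semicontinuous on $\Omega$. Put $\varphi_t=\min\{a_t,\dots,a_T,\psi\}$. Suppose that for each $t<T$, there are $\ell_t>0$ and $\nu_t\in\Omega$ with*
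$$|a_{t+1}-a_t|\le\ell_t\ \text{ on }\Omega,\qquad \varphi_{t+1}(\nu_t)\ge a_t(\nu_t)+c\ell_t .$$
*Then $\psi(v)-a_t(v)\ge\eta_k(c)\sum_i\ell_i$ for some $v\in\Omega$ and $t<T$.*

*Proof.* Write $\sigma_t=\sum_{i<t}\ell_i$ and $S=\sigma_T$. We use induction on $k$. For $k=0$, we have $\varphi_{t+1}-\varphi_t\ge c\ell_t$, so $\eta_0(c)=c$ works.

Let $k\ge1$, and set $\eta=\eta_{k-1}(c/2)$ and $\zeta=\eta/2$. Replace $\Omega$ by its convex subset $\{\psi\ge a_T-S\}$, which contains every $\nu_t$. If this set has dimension less than $k$, we are done by induction. Otherwise, John's theorem lets us assume that $\mathbb B\subset\Omega\subset k\mathbb B$, where $\mathbb B$ is the unit ball. Then $a_u-a_t$ is $|\sigma_u-\sigma_t|$-Lipschitz.

For $s<T$, define the compact convex sets
$$Q_s(\lambda)=\{v\in\Omega:\varphi_s(v)\ge a_s(v)-\lambda\},$$
and let $w_s(\lambda)$ be their minimal widths. They have three properties.

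- If $s\le t<T$ and $\sigma_t-\sigma_s\le\lambda$, then $\nu_t\in Q_s(\lambda)$. Indeed, $\varphi_s(\nu_t)=\min_{s\le i\le t}a_i(\nu_t)$.
- We have $w_s(\mu\lambda)\ge\mu w_s(\lambda)$ for $\mu\in[0,1]$, because $\varphi_s-a_s$ is concave and vanishes at $\nu_s$.
- We have $Q_s(2S)=\Omega$, and hence $w_s(S/2)\ge1/2\ge\zeta$.

*Claim.* There is $\beta=\beta(k,c)>0$ such that, whenever $\sigma_s\le S/2$, some $u>s$ satisfies
$$\int_\Omega(\varphi_u-\varphi_s)\ge\beta(\sigma_u-\sigma_s).$$

To prove the claim, let $q>s$ be the first index with $w_s(\sigma_q-\sigma_s)\ge\zeta$. It exists by the third property. In each case below, we choose $u$ and write $\lambda=\sigma_u-\sigma_s$ and $Q=Q_s(\lambda)$.

*Case 1: $\ell_{q-1}\ge(\sigma_q-\sigma_s)/2$.* Take $u=q$ and $t=q-1$. Then $Q$ has width at least $\zeta$, and $\varphi_u-a_t\ge c\lambda/2$ at $v_0=\nu_t\in Q$.

*Case 2: $\ell_{q-1}<(\sigma_q-\sigma_s)/2$.* Take $u=q-1>s$. Then $\zeta/2\le w_s(\lambda)<\zeta$, so $Q$ lies within distance $\zeta$ of a hyperplane. Let $\pi$ be the orthogonal projection onto it. On $\pi Q$, define for $s\le t\le u$
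$$a_t'=a_t-a_s+\zeta(\sigma_t-\sigma_s),$$
$$\psi'(p)=\min\Big\{a'_u(p),\ 2\zeta\lambda+\max_{v\in Q,\ \pi v=p}(\varphi_u-a_s)(v)\Big\}.$$
The function $\psi'$ is concave and upper semicontinuous. For $v\in Q$ and $s\le t\le t'\le u$, the Lipschitz bound gives
$$0\le(a'_{t'}-a'_t)(\pi v)-(a_{t'}-a_t)(v)\le2\zeta(\sigma_{t'}-\sigma_t).\tag{5}$$

By (5) and $a'_s=0$, the primed functions satisfy the hypotheses of the lemma with lengths $2\ell_t$, constant $c/2$, and points $\pi\nu_t$. Induction gives $p$ and $t\in[s,u)$ with $\psi'(p)-a'_t(p)\ge2\eta\lambda$. Let $v_0$ attain the maximum in the definition of $\psi'(p)$. By (5),
$$(\varphi_u-a_t)(v_0)\ge2\eta\lambda-2\zeta\lambda=\eta\lambda .$$

Now put $\varepsilon=\min\{c/2,\eta\}$. In both cases, the concave function $\varphi_u-a_t$ is at least $\varepsilon\lambda$ at $v_0$, and at least $-2\lambda$ on $Q$. It is therefore at least $\varepsilon\lambda/2$ on $v_0+(\varepsilon/6)(Q-v_0)$.

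This convex set has minimal width at least $\varepsilon\zeta/12$, so its volume is bounded below in terms of $k$ and $c$. Since $\varphi_u-\varphi_s\ge\max\{0,\varphi_u-a_t\}$, the claim follows.

Apply the claim repeatedly from $s=0$ until $\sigma_s>S/2$. Since $\varphi_t$ increases with $t$, we obtain $\int_\Omega(\psi-\varphi_0)\ge\beta S/2$. The bound $\operatorname{vol}\Omega\le(2k)^k$ completes the proof. ∎

### B.2 Passing to the Manifold

Set
$$c=\frac1{2\sqrt\kappa},\qquad \bar\eta=\eta_N(c/2),\qquad \zeta=\frac{\bar\eta}{12},\qquad \delta=\frac{\zeta}{2\sqrt N}.$$
Write $p=x_s$. We use the almost linear coordinates of Jost and Karcher [21]. For an orthonormal basis $(e_i)$ at $p$, let
$$F_i(x)=\frac{d^2(x,\exp_p(-Re_i))-d^2(x,\exp_p(Re_i))}{4R}.$$
Then $\nabla F_i(p)=e_i$, and Hessian comparison gives $\|\nabla^2F_i\|\le\delta/R$ on $B(p,R)$.

Let $I_x:T_x\mathcal M\to T_p\mathcal M\cong\mathbb R^N$ be parallel transport along the segment to $p$. Taylor's formula gives
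$$\|F(y)-F(x)-I_x\log_xy\|\le\zeta\,d(x,y)\qquad\text{for }x,y\in B(p,R).\tag{6}$$

Let $Z=C_u\cap B(p,R)$. On the unit ball of $\mathbb R^N$, define for $s\le t\le u$
$$a_t(v)=\langle v,F(x_t)\rangle+\zeta\sum_{s\le i<t}\ell_i,$$
$$\psi(v)=\min\Big\{a_u(v),\ 3\zeta R+\min_{y\in Z}\langle v,F(y)\rangle\Big\}.$$
By (6), we have $|a_{t+1}-a_t|\le2\ell_t$. By (6) and Lemma 3.4(b), every $y\in C_{t+1}\cap B(p,R)$ satisfies
$$\langle I_{x_t}\nu_t,F(y)-F(x_t)\rangle\ge c\ell_t-\zeta\,d(x_t,y).$$
The terms involving $\zeta$ in the definitions of $a_t$ and $\psi$ absorb this error, both for later iterates and for points of $Z$.

Lemma B.1 thus applies with lengths $2\ell_t$ and constant $c/2$. It yields $v$ and $t<u$ with $\psi(v)-a_t(v)\ge\bar\eta R/2$. Consequently, every $y\in Z$ satisfies
$$(1+\zeta)\,d(x_t,y)\ge\bar\eta R/2-3\zeta R=\bar\eta R/4 .$$
Points outside $B(p,R)$ are at distance at least $R/2$ from $x_t$. Lemma 4.1 follows with $\eta=\bar\eta/8$. ∎

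## C Proof of Proposition 4.3

Write the loxodrome as $\theta=\Theta(r)$, and normalize the angle so that $\Theta(r)\uparrow0$. Pass to a tail $r\ge r_0\ge3$ on which the hypothesis holds and $\theta_0:=\Theta(r_0)>-1$. We will keep the iterates in the closed region
$$D=\{(r,\theta)\in\Sigma:\ r\ge r_0,\ \theta_0\le\theta\le\Theta(r)\}.$$
Let $U$ consist of the points of $D$ within distance $1$ of the loxodrome. Since $J\ge r$, the set $U\cap\{\theta\le\theta'\}$ is compact for each $\theta'<0$.

### C.1 The Objective Function

For $\vartheta\in(\theta_0,0)$, let $S_\vartheta\subset\Sigma$ be the closed sector $\{\vartheta\le\theta\le0\}$ with apex $o$. It is an intersection of two half-planes of $\Sigma$, so it is convex in $\mathcal M$.

For $x\in U$ with $\theta(x)<\vartheta$, let $n_\vartheta(x)$ be the unit vector pointing to the nearest point of $S_\vartheta$. When $\vartheta-\theta(x)$ is small, the minimizing segment is short and meets the bounding ray orthogonally. Hence $n_\vartheta(x)\to e_\theta(x)$ as $\vartheta\downarrow\theta(x)$, uniformly on compact subsets of $U$.

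Fix a small $\delta>0$. Choose $\theta_0<\theta_1<\cdots\uparrow0$ so finely that, on $U_k=U\cap\{\theta_{k-1}\le\theta<\theta_k\}$,
$$\|n_{\theta_k}-e_\theta\|\le\delta,\qquad\|n_{\theta_{k+1}}-e_\theta\|\le\delta .$$

Let $\phi(d)=\sqrt{1+d^2}-1$, and let $\mu_k>0$ be the infimum of $\phi'(d(\cdot,S_{\theta_{k+1}}))$ on $U_k$. Choose positive weights that decrease fast enough to ensure
$$\sum_{k\ge1}w_k\le1,\qquad\sum_{j\ge k+2}w_j\le\delta\mu_kw_{k+1}.$$
Define
$$f=\sum_{k\ge1}w_k\,\phi\big(d(\cdot,S_{\theta_k})\big).$$
This function is convex, $\mathcal C^1$, and $1$-Lipschitz. Its minimizers form the ray $\{\theta=0\}$, which contains $o$ and is disjoint from $D$.

On $U_k$, the terms with index less than $k$ have zero gradient, and the terms $k$ and $k+1$ dominate the others. Thus, at every point of $U$, there is $A>0$ with
$$\|-\nabla f-Ae_\theta\|\le2\delta A.\tag{7}$$

### C.2 Smoothness

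For each $p$, the function $\phi(d(\cdot,p))$ is smooth and $1$-Lipschitz, and its Hessian is at most $(1+b)\mathfrak g$. The two connections differ by a bounded tensor. Hence this function is $L_0$-smooth in $\mathfrak h$, with $L_0$ independent of $p$.

The concavity condition in Assumption 3.2 is preserved by infima, and by sums with nonnegative weights of total at most $1$. Since $\phi(d(\cdot,S))=\inf_{p\in S}\phi(d(\cdot,p))$, the function $f$ is $L$-smooth for every $L\ge L_0$.

### C.3 Invariance of the Region

Along $\Sigma$, the gradient $\nabla f$ is tangent to $\Sigma$. By the hypotheses, so is $\operatorname{grad}_{\mathfrak h}f$, and the RGD steps remain in $\Sigma$.

Each step has length at most $\sqrt\kappa/L$. For a step starting in $U$, (7) shows that the initial velocity is within angle $O(\kappa\delta)$ of $e_r+me_\theta$. During the step, its direction in the polar frame changes by $O(1/L)$. Take $\delta$ small and then $L\ge\max\{L_0,\sqrt\kappa\}$ large. Throughout every such step,
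$$r'>0,\qquad 0<J\theta'<m_1r'.\tag{8}$$

Start at the corner $x_1=(r_0,\theta_0)$, and suppose that $\Gamma$ first leaves $D$ at a point $y$. The boundary of $D$ consists of a ray and the loxodrome.

On the ray $\{\theta=\theta_0,\ r>r_0\}$, we have $f\ge f(x_1)$, because $f$ is convex and $o$ is a minimizer. Strict descent prevents $y$ from lying there.

Thus $y$ lies on the loxodrome. The outgoing step starts in $D$ within distance $1$ of $y$, hence in $U$. By (8), both $\theta$ and $\Theta(r)-\theta$ have positive derivative at $y$. So $\Gamma$ remains in $D$ immediately after $y$, a contradiction.

The iterates therefore stay in a closed set containing no minimizer. By Lemma 3.4(a), they have no accumulation point, so $r(x_t)\to\infty$. ∎

## D Proof of Theorem 4.6(ii)

### D.1 The Surface

Fix $C>\max\{2,2m(\kappa)\}$. For $r\ge1$, let
$$J(r,\theta)=\frac{Cr^{3/2}}{\sqrt{1+r\cos^2\theta}},\qquad\text{so that}\qquad \frac{J_{rr}}{J}=\frac{3}{4r^2(1+r\cos^2\theta)^2}.$$
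Since $1<J(1,\theta)<J_r(1,\theta)$, we can extend $J$ smoothly so that it is convex in $r$, even in $\theta$, and equal to $r$ near $r=0$.

This defines a Hadamard surface $\Sigma$ whose curvature $K=-J_{rr}/J$ decays quadratically. Its balls have area $O(R^2\log R)$, because $\int_0^{2\pi}J\,d\theta=O(r\log r)$.

Along a loxodrome of slope $m>0$, the quantity $q=\sqrt r\,(\pi/2-\theta)$ satisfies
$$r\frac{dq}{dr}=\frac q2-\frac mC\sqrt{1+r\cos^2\theta}\ \ge\ \frac q2-\frac mC\sqrt{1+q^2}.$$
If $m<C/2$, then a sufficiently large initial value of $q$ keeps increasing. This gives a loxodrome contained in $\{\pi/4<\theta<\pi/2\}$. We fix one with slope $m_1\in(m(\kappa),C/2)$.

In fact, $m_*=C/2$. A loxodrome of positive slope and finite winding must increase to a zero of $\cos\theta$, say $\pi/2$. Then $q>0$ and $r\cos^2\theta=(1-o(1))q^2$. For $m>C/2$, the displayed equation forces $q$ to become negative. Negative slopes are symmetric.

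### D.2 The Manifold

The surface is symmetric about the geodesic $\{\sin\theta=0\}$, which we call the axis. In Fermi coordinates about the axis, its metric is $d\rho^2+G(\rho,s)^2ds^2$. Here $G$ is even in $\rho$, $G(0,s)=1$, and $G_{\rho\rho}=-KG$. Define
$$\mathcal M=\mathbb R^{N-1}\times\mathbb R,\qquad \mathfrak g=\|dy\|^2+G(\|y\|,s)^2ds^2 .$$
This metric is smooth and complete. Each plane through the axis is a totally geodesic copy of $\Sigma$.

The slices with constant $s$ are flat and totally geodesic. By the Gauss and Codazzi equations, every sectional curvature lies between $0$ and the smaller of $K$ and $-G_\rho/(\rho G)$, where $\rho=\|y\|$. Thus $\mathcal M$ is a Hadamard manifold.

To check the decay, put $\omega=G_\rho/G\ge0$. Along a perpendicular from the axis, $\omega_\rho+\omega^2=|K|$ and $\omega(0)=0$. Consider a point at large distance $r$ from $o$.

- If $\rho\le r/2$, then $|K|=O(r^{-2})$ along the whole perpendicular. Hence $\omega=O(\rho/r^2)$.
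- If $\rho>r/2$, then $|K|=O(r^{-2})$ along its last portion of length $r/2$. Riccati comparison gives $\omega=O(1/r)$.

In both cases $\omega/\rho=O(r^{-2})$, so $\mathcal M$ has quadratic curvature decay. Moreover,
$$\operatorname{vol}B(o,R)=O\Big(\int_{\Sigma\cap B(o,R)}|\rho|^{N-2}\,dA\Big)=O(R^N\log R).$$

### D.3 The Second Metric

Off the axis, $\mathfrak g$ is the warped product $\mathfrak g_\Sigma+\rho^2\mathfrak g_{\mathbb S^{N-2}}$ over the half-surface $\{\rho>0\}$. Define $\mathfrak h$ by replacing $\mathfrak g_\Sigma$ with the metric whose matrix in the polar frame is $I+\chi(\rho)(H-I)$, with $H$ as in (4).

The two metrics agree for $\rho\le1$. Elsewhere, both $\|\nabla\rho\|/\rho$ and the covariant derivative of the polar frame are bounded. Hence $\mathfrak h$ is $\kappa$-close to $\mathfrak g$.

A plane through the axis is the fixed set of an involution that is an isometry of both metrics. It is therefore totally geodesic, with the same normal spaces, in both. Near the tail of the chosen loxodrome, $\rho\ge r\sin\theta\ge2$, so (4) holds there. Proposition 4.3 applies with $m=m(\kappa)$, and $\mathcal M$ is not $\kappa$-stable. ∎
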